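# On the clock drift margin of proximal dynamics for convex optimization problems with multiple non-smooth regularizers

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study continuous-time proximal algorithms for minimizing the sum of a smooth convex function and $r$ non-smooth convex regularizers when different parts of the state run on clocks with time-varying rates. We prove a lower bound for all dynamics that combine gradients and proximal operators with fixed scalar coefficients, encode saddle points linearly in their equilibria, and converge on two trivial problems. Unless $r-1$ state vectors share a clock, arbitrarily small drift destabilizes such dynamics on some strongly convex problem in at most three variables, and the drift tolerated at strong convexity modulus $m$ is $O(\sqrt m)$ as $m\to0$. Both the number $r-1$ and the order $\sqrt m$ are attained. For $m>0$ and a nonempty compact set of saddle points, the primal-dual dynamics based on the proximal augmented Lagrangian with parameter $\mu$ are globally asymptotically stable under all dual gains in $[\underline\gamma,\overline\gamma]\subset(0,\infty)$ if $\sqrt{\overline\gamma}-\sqrt{\underline\gamma}<2\sqrt{m/\mu}$. The constant 2 is exact for symmetric matrix gains and within a factor of two of the best possible for scalar gains.**

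*Index Terms*— **Asymptotic stability, clock drift, lower bounds, Lyapunov functions, operator splitting, parametric resonance, proximal augmented Lagrangian.**

## I. Introduction

We consider convex problems whose objective contains one smooth term and $r$ non-smooth regularizers. They appear in estimation, imaging, and control whenever a solution must have several structural properties at once. Splitting methods handle each regularizer through its own proximal operator, which allows the work to be divided among processors.

The Proximal Augmented Lagrangian (PAL) of [2] turns such a problem into a smooth saddle point problem. Ozaslan, Hassan-Moghaddam, and Jovanović [1] proved that the resulting primal-dual dynamics are globally asymptotically stable for every $r$ under a compactness assumption. For $r=2$, they also used PAL to derive a stable continuous-time version of Davis-Yin splitting [3]. Later work [4] dispensed with compactness for related multi-block dynamics and gave conditions for exponential stability.

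The two systems in [1] differ in a way that matters for parallel implementation. The splitting dynamics have a single state vector, so a clock that speeds up or slows down only reparametrizes their trajectories. The primal-dual dynamics have $r+1$ state vectors, and their analysis assumes that the corresponding integrators keep exact pace with each other. We ask whether this requirement can be removed, for these dynamics or for any replacement.

Available guarantees do not settle this question. Constant gains are allowed in [4], [5], and additive disturbances are treated in [6]. Variable metric methods [7] impose a summability condition that forces the gains to converge. The asynchronous method of [8] activates blocks with fixed probabilities, and that of [9] moves all variables in one common projection step. The totally asynchronous method of [10] uses regularization and diagonal dominance.

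The closest lower bounds concern memory. Ryu [11] showed that a splitting that evaluates each of three resolvents once cannot work with one state vector. Malitsky and Tam [12] proved that $r$ operators require $r-1$ vectors; see [13], [14] for extensions and characterizations. These results place no restriction on how the vectors are distributed among processors.

In this paper, we show that $r-1$ vectors must be on the *same clock* if any drift is to be tolerated on all convex problems. The bound holds for dynamics with fixed scalar coefficients that satisfy a consistency assumption, whatever their order and number of proximal evaluations. If no clock drives that many vectors, the drift tolerated at strong convexity modulus $m$ is $O(\sqrt m)$. We then prove that the primal-dual dynamics of [1] attain this order when the set of saddle points is compact, and we find their exact stability threshold for symmetric matrix gains.

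Our tools have classical origins. The instability is the parametric resonance that pumps a swing [15, Sec. 25], and we show that every algorithm in the class contains an oscillator that can be pumped. Testing an algorithm on linear functions and indicators of points follows the literature on lifting; see, e.g., [14]. Our Lyapunov function has the form introduced by Brayton and Moser [16], whose framework was connected to primal-dual dynamics in [17].

Section II describes the problem and the model of drift. Section III-A contains the lower bound, Section III-B the matching stability result, and Section III-C the examples that limit its constant. Section IV lists what remains open.

## II. Problem formulation and background

The problem of interest is

$$\underset{x\in\mathbb R^n}{\text{minimize}}\;\; f(x)+\sum_{i=1}^r g_i(T_ix) \tag{1}$$

where the $T_i$ are given matrices. Let $\mathbf{prox}_{\mu g}(v)$ and $M_{\mu g}(v)$ denote the minimizer and the minimum of $g(z)+\frac1{2\mu}\|z-v\|^2$. For $\mu_i>0$, PAL is the convex-concave function

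$$\mathcal L(x,y)=f(x)+\sum_i\Big(M_{\mu_ig_i}(T_ix+\mu_iy_i)-\tfrac{\mu_i}2\|y_i\|^2\Big).$$

Its saddle points form the set

$$\mathcal S=\Big\{(x,y)\;\Big|\;\nabla f(x)+\sum_iT_i^Ty_i=0,\;\;y_i\in\partial g_i(T_ix)\Big\}.$$

With $z_i:=\mathbf{prox}_{\mu_ig_i}(T_ix+\mu_iy_i)$ and $u_i:=y_i+(T_ix-z_i)/\mu_i\in\partial g_i(z_i)$, its partial gradients are

$$p:=\nabla_x\mathcal L=\nabla f(x)+\sum_iT_i^Tu_i,\qquad q_i:=\nabla_{y_i}\mathcal L=T_ix-z_i=\mu_i(u_i-y_i). \tag{2}$$

*Assumption 1:* The function $f$ is $m$-strongly convex, with $m\ge0$, and $\nabla f$ is $L_f$-Lipschitz. The functions $g_i$ are proper, closed, and convex, and $\mathcal S\neq\emptyset$.

*Assumption 2:* The set $\mathcal S$ is compact.

The primal-dual dynamics of [1] are

$$\dot x=-p,\qquad \dot y_i=q_i,\quad i=1,\dots,r. \tag{3}$$

For $T_i=I$, $r\ge2$, and $\nu:=\mu/(r-1)$, we also consider the splitting dynamics

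$$x=\mathbf{prox}_{\nu g_1}\Big(\tfrac1{r-1}\sum_{j=2}^r\xi_j\Big),\qquad \dot\xi_i=\mathbf{prox}_{\mu g_i}\big(2x-\xi_i-\nu\nabla f(x)\big)-x,\quad i=2,\dots,r. \tag{4}$$

For $r=2$, [1, Theorem 2] states that the equilibrium set of (4) is globally asymptotically stable under Assumption 1 if $0<\mu<2/L_f$. The same conclusion follows for every $r$ by the product space reformulation of [18]. Indeed, (4) is the two-regularizer system for the functions $\frac1{r-1}\sum_{i\ge2}f(x_i)$, $g_1(x_2)+\iota_{\{x_2=\dots=x_r\}}$, and $\sum_{i\ge2}g_i(x_i)$, where $\iota$ denotes an indicator function.

For $T_i=I$, both (3) and (4) are *fixed-coefficient proximal dynamics*. By this we mean a system $\dot\psi=\Phi(\psi)$, with state vectors $\psi_1,\dots,\psi_d\in\mathbb R^n$, whose right-hand side is evaluated by a finite sequence of calls. Each call applies $\nabla f$, or a proximal operator of one of the $g_i$, to a linear combination of the state vectors and earlier results. Every regularizer is called at least once, and each $\Phi_l$ is a linear combination of the state vectors and all results. The coefficients and proximal parameters are scalars that do not depend on $n$, $f$, or the $g_i$. They may be tuned to a fixed upper bound on $L_f$.

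To model drift, we partition $\{1,\dots,d\}$ into *clock domains* and consider

$$\dot\psi_l=\gamma_l(t)\,\Phi_l(\psi),\qquad 1\le\gamma_l(t)\le1+\delta, \tag{5}$$

where the rates $\gamma_l$ are measurable and coincide within each domain. There are no delays or errors, and the equilibria do not depend on the rates. Since $\Phi$ is globally Lipschitz, solutions are unique, exist for all time, and are locally Lipschitz in $t$.

## III. Stability of proximal dynamics under clock drift

In this section, we first bound the drift that any consistent fixed-coefficient dynamics can tolerate. We then use a Lyapunov argument to show that (3) matches the order of this bound, and we examine the constant in the resulting condition.

### A. A lower bound for fixed-coefficient dynamics

Let $T_i=I$. Suppose that the $k$th proximal call uses the regularizer $g_{i(k)}$, the parameter $\nu_k>0$, and the argument $v_k$. Denote its result by $z_k$ and set $u_k:=(v_k-z_k)/\nu_k$. When $f=0$, gradient calls return zero, and induction over the calls gives

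$$\Phi(\psi)=A\psi+Bu,\qquad z=C\psi+Du,\qquad u_k\in\partial g_{i(k)}(z_k). \tag{6}$$

The matrices act identically on each of the $n$ coordinates. The matrix $D$ is lower triangular with diagonal entries $-\nu_k$, so it is invertible. We define the injective matrix $S$ by $(Sy)_k:=y_{i(k)}$.

*Assumption 3:* For $n=1$, $f=0$, and unit rates, the following hold.

(a) There are $e\in\mathbb R^d$ and $F\in\mathbb R^{d\times r}$ such that, for all proper closed convex $g_i$, the equilibria are exactly the points $ex+Fy$ with $(x,y)\in\mathcal S$. At such a point, $z=x\mathbf 1$ and $u=Sy$.

(b) All trajectories converge when every $g_i$ is zero, and also when every $g_i$ is $\iota_{\{0\}}$.

*Remark 1:* Part (a) says that the equilibria are the saddle points of PAL in some linear coordinates. It holds for (3) with $\psi=(x,y)$ and for (4) with $\xi_i=x-\mu y_i$. Part (b) is necessary for convergence on all problems that satisfy Assumption 1, and it is readily checked for (3) and (4). We do not assume nonexpansiveness or the existence of a Lyapunov function.

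**Theorem 1:** Let $r\ge3$, let fixed-coefficient proximal dynamics satisfy Assumption 3, and let each clock domain contain at most $r-2$ state vectors. Then there are a domain $\mathcal I$ and constants $c,\delta_0>0$, which depend only on the dynamics and the partition, with the following property. For every $\delta\in(0,\delta_0]$, there are vectors $a_i\in\mathbb R^n$, $n\le3$, and a periodic rate on $\mathcal I$ with values in $\{1,1+\delta\}$ such that, with all other rates equal to one, the equilibrium set of (5) is unstable for

$$f(x)=\tfrac m2\|x\|^2,\qquad g_i(x)=|a_i^Tx|, \tag{7}$$

whenever $0\le m\le c^2\delta^2$. If each $g_i$ is replaced by the indicator of $\{x\,|\,a_i^Tx=0\}$, some trajectories grow exponentially.

For $m>0$, problem (7) satisfies Assumptions 1 and 2 as well as the assumptions of [1].

*Proof:* We identify slow modes that all such dynamics have, couple them into an oscillator, and use one clock to pump it.

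*Step 1: Consequences of Assumption 3.* Let $n=1$, $f=0$, and $\mathcal Y:=\{y\in\mathbb R^r\,|\,\mathbf 1^Ty=0\}$. Elimination of $u$ from (6) gives

$$\Phi(\psi)=\hat A\psi+\hat Bz,\qquad \hat A:=A-BD^{-1}C,\qquad\hat B:=BD^{-1}.$$

If all $g_i$ vanish, then $\Phi(\psi)=A\psi$ and $\mathcal S=\mathbb R\times\{0\}$. If all $g_i$ equal $\iota_{\{0\}}$, then $\Phi(\psi)=\hat A\psi$ and $\mathcal S=\{0\}\times\mathcal Y$. Part (a) therefore yields

$$\ker A=\operatorname{span}\{e\},\quad Ce=\mathbf 1,\quad \ker\hat A=F\mathcal Y,\quad -D^{-1}CFy=Sy\;\text{ for }y\in\mathcal Y. \tag{8}$$

In particular, $e\neq0$ and $F$ is injective on $\mathcal Y$.

By part (b), zero is a semisimple eigenvalue of $A$ and of $\hat A$, and their other eigenvalues have negative real parts. We write the spectral projectors onto the two kernels as $e\ell^T$ and $F\Lambda$, with $\Lambda:\mathbb R^d\to\mathcal Y$. Thus,

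$$\ell^Te=1,\quad \ker\ell^T=\operatorname{range}A,\qquad \Lambda F|_{\mathcal Y}=I,\quad\ker\Lambda=\operatorname{range}\hat A.$$

For $g_i(x)=b_ix$, we have $\Phi(\psi)=A\psi+BSb$, and a saddle point exists if and only if $\mathbf 1^Tb=0$. For $g_i=\iota_{\{b_i\}}$, we have $\Phi(\psi)=\hat A\psi+\hat BSb$, and a saddle point exists if and only if all $b_i$ agree. Hence, by part (a),

$$\ell^TBS=-\tau\mathbf 1^T\;\text{ for some }\tau\ne0,\qquad \ker W=\operatorname{span}\{\mathbf 1\}\;\text{ for }W:=-\Lambda\hat BS. \tag{9}$$

A dimension count shows that $W$ maps $\mathbb R^r$ onto $\mathcal Y$.

*Step 2: Nearly parallel hyperplanes.* Fix a matrix $N\in\mathbb R^{r\times(n-1)}$ with rows $N_i$, and split $x=(x^{\rm h},x^{\rm v})\in\mathbb R^{n-1}\times\mathbb R$. In (7), take

$$a_i^Tx=x^{\rm v}-\epsilon N_ix^{\rm h},\qquad 0\le m\le\epsilon^2.$$

Near the origin, the proximal operator of $g_i$ is the orthogonal projection onto $a_i^\perp$. Thus $\Phi(\psi)=J\psi$ in a ball around the origin, and this holds globally for the indicator version of the problem. The linear map $J$ is smooth in $(\epsilon,m)$, so

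$$J=J_0+\epsilon J_1+O(\epsilon^2)$$

uniformly in $m\in[0,\epsilon^2]$, where $J_0$ and $J_1$ can be computed at $m=0$.

For $m=0$, the conditions $z_k\perp a_{i(k)}$ and $u_k\in\operatorname{span}\{a_{i(k)}\}$ read

$$z_k^{\rm v}=\epsilon N_{i(k)}z_k^{\rm h},\qquad u_k^{\rm h}=-\epsilon N_{i(k)}^Tu_k^{\rm v}.$$

We stack the horizontal components as rows, so that $\psi^{\rm h}\in\mathbb R^{d\times(n-1)}$ and $\psi^{\rm v}\in\mathbb R^d$. Then

$$J\psi=(A\psi^{\rm h}+Bu^{\rm h},\;\hat A\psi^{\rm v}+\hat Bz^{\rm v}),\qquad J_0\psi=(A\psi^{\rm h},\hat A\psi^{\rm v}).$$

For $\chi\in\mathbb R^{n-1}$ and $y\in\mathcal Y$, define

$$E(\chi,y):=(e\chi^T,Fy),\qquad H\psi:=\big((\psi^{\rm h})^T\ell,\;\Lambda\psi^{\rm v}\big).$$

These maps satisfy $HE=I$, $HJ_0=0$, and $\operatorname{range}E=\ker J_0$.

At $\psi=E(\chi,y)$, (8) gives $z^{\rm h}=\mathbf 1\chi^T+O(\epsilon)$ and $u^{\rm v}=Sy+O(\epsilon)$. Consequently,

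$$J_1E(\chi,y)=\big(-BS\operatorname{diag}(y)N,\;\hat BSN\chi\big),$$

and (9) shows that $R:=HJ_1E$ is given by

$$R(\chi,y)=(\tau N^Ty,\;-WN\chi). \tag{10}$$

*Step 3: Slow dynamics for constant rates.* Let $\Gamma$ be a diagonal matrix of rates, acting on both $\psi^{\rm h}$ and $\psi^{\rm v}$, and let $G:=H\Gamma^{-1}E$. We claim that

$$\exp(t\Gamma J/\epsilon)=E\exp(tG^{-1}R)\,G^{-1}H\Gamma^{-1}+O(\epsilon) \tag{11}$$

uniformly for $t\in[1,2]$, $m\in[0,\epsilon^2]$, and $\Gamma$ in a fixed small neighborhood of $I$.

In such a neighborhood, $G$ is invertible. The map $\Gamma J_0$ has the same kernel as $J_0$. By continuity of the spectrum, its zero eigenvalue remains semisimple and its other eigenvalues stay in a compact subset of the open left half-plane. Its spectral projector at zero is $P:=EG^{-1}H\Gamma^{-1}$, because $P$ is the identity on the kernel of $\Gamma J_0$ and vanishes on its range.

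Let $\tilde P$ be the spectral projector of $\Gamma J$ for the eigenvalues near zero. Integration of the resolvent along fixed contours [19] gives

$$\tilde P=P+O(\epsilon),\qquad \exp(t\Gamma J/\epsilon)(I-\tilde P)=O(\exp(-\eta/\epsilon))$$

for some $\eta>0$, with the stated uniformity. Since $P\Gamma J_0=\Gamma J_0P=0$, we have

$$\tilde P\Gamma J_0\tilde P=(\tilde P-P)\Gamma J_0(\tilde P-P)=O(\epsilon^2).$$

Therefore $\tilde P\Gamma J\tilde P/\epsilon=P\Gamma J_1P+O(\epsilon)$, and

$$\exp(t\Gamma J/\epsilon)=\exp(tP\Gamma J_1P)P+O(\epsilon).$$

The identity $P\Gamma J_1E=EG^{-1}R$ now proves (11).

*Step 4: Choice of the clock and the problem.* Since $\ell^Te=1$, some domain $\mathcal I$ satisfies

$$\beta:=\sum_{l\in\mathcal I}\ell_le_l>0.$$

Because $|\mathcal I|\le r-2<\dim\mathcal Y$, there is a nonzero $w\in\mathcal Y$ with $(Fw)_l=0$ for all $l\in\mathcal I$. The clock of $\mathcal I$ thus affects the primal mode but not the multiplier direction $w$. By Step 1, we can choose $b$ with $Wb=w$.

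*Case 1: $\tau b^Tw>0$.* Scale $b$ and $w$ so that $\tau b^Tw=1$, and take $n=2$ and $N=b$. Let $\Gamma$ equal $1+\delta$ on $\mathcal I$ and one elsewhere. Then

$$G(\chi,y)=(\kappa^2\chi,\;\Lambda\Gamma^{-1}Fy),\qquad \kappa:=\Big(1-\frac{\beta\delta}{1+\delta}\Big)^{1/2},\qquad \Lambda\Gamma^{-1}Fw=w.$$

We take $\delta_0\le1$ so small that, for $\delta\le\delta_0$, estimate (11) applies and $\kappa\ge2/\pi$.

Write $y=\vartheta w+y_0$ with $b^Ty_0=0$. By (10), $G^{-1}R$ generates the system

$$\kappa^2\dot\chi=\vartheta,\qquad\dot\vartheta=-\chi,\qquad\dot y_0=0.$$

In time $\pi\kappa/2$, this system maps $(\chi,\vartheta,y_0)$ to $(\vartheta/\kappa,-\kappa\chi,y_0)$. For unit rates, the same formula holds with $\kappa=1$.

Now run all clocks at unit rate for time $\pi/(2\epsilon)$, use $\Gamma$ for time $\pi\kappa/(2\epsilon)$, and repeat. By (11), the transition matrix over one period is

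$$\Theta=E\,\operatorname{diag}(-1/\kappa,\,-\kappa,\,I)\,H+O(\epsilon),$$

where the middle factor is written in the coordinates $(\chi,\vartheta,y_0)$.

The leading term is diagonal in a basis that depends on neither $\delta$ nor $\epsilon$. One diagonal entry is $-1/\kappa\le-1-\beta\delta/4$, and the others lie in $[-1,1]$. Set $\epsilon=c\delta$, with $c$ so small that each Gershgorin disc of $\Theta$ lies within distance $\beta\delta/10$ of the corresponding entry. The disc near $-1/\kappa$ is then disjoint from the other discs and from the closed unit disc. Hence $\Theta$ has an eigenvalue of modulus greater than one.

*Case 2: $\tau b^Tw\le0$.* Here no drift is needed. We first find $N$ such that $\tau N^TWN$ has an eigenvalue $\lambda\notin[0,\infty)$. If $\tau a^TWa<0$ for some $a\in\mathbb R^r$, take $N=a$. Otherwise, $\tau(W+W^T)\succeq0$ and $b^TWb=0$, which imply $W^Tb=-w$. For $N=[\,b\;\;sw\,]$, the matrix

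$$N^TWN=\begin{bmatrix}0&-s\|w\|^2\\ s\|w\|^2&s^2w^TWw\end{bmatrix}$$

has non-real eigenvalues when $s>0$ is small.

By (10), $R^2(\chi,0)=(-\tau N^TWN\chi,0)$, and changing the sign of $y$ shows that $R$ is similar to $-R$. Both numbers $\pm\sqrt{-\lambda}$ are therefore eigenvalues of $R$, and one has a positive real part. Keep all rates equal to one, and set $\delta_0=1$ and $\epsilon=c\delta$. For small $c$, the matrix $\Theta:=\exp(J/\epsilon)=E\exp(R)H+O(\epsilon)$ again has an eigenvalue of modulus greater than one.

*Step 5: Instability.* In both cases the linear system has exponentially growing solutions, which proves the claim for indicator functions.

For (7), let $\Phi(\psi)=J\psi$ for $\|\psi\|\le\rho$. Let $\mathcal U$ be spanned by the real and imaginary parts of an unstable eigenvector of $\Theta$. Since $\Theta$ is the identity on $\ker J$, we have $\mathcal U\cap\ker J=\{0\}$. Let $K>1$ bound the growth factor of the linear system within one period.

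A trajectory that starts at an arbitrarily small nonzero point of $\mathcal U$ reaches, after a whole number of periods and without leaving the ball, the set

$$\{\psi\in\mathcal U\;|\;\rho/K\le\|\psi\|\le\rho\}.$$

This compact set contains no equilibrium, so its distance from the closed equilibrium set is positive. Since the origin is an equilibrium, the equilibrium set is unstable. ■

*Remark 2:* The number $r-2$ cannot be increased. Dynamics (4) have $r-1$ state vectors, and if they form one domain, any rate merely reparametrizes time. Thus, for $r\ge2$ and under Assumption 3, the largest clock domain of dynamics that tolerate a positive drift on all convex problems has minimum size exactly $r-1$. In particular, one clock per state vector is possible for two regularizers and impossible for three.

*Remark 3:* Theorem 1 also holds for the iteration $\psi_l^{j+1}=\psi_l^j+\gamma_l^j\Phi_l(\psi^j)$ if Assumption 3(b) is imposed on the iteration with unit rates. The nonzero eigenvalues of $J_0$ then satisfy $|1+\lambda|<1$. Since $(I+\epsilon X)^{\lfloor t/\epsilon\rfloor}=\exp(tX)+O(\epsilon)$ for bounded $X$, estimate (11) holds with $(I+\Gamma J)^{\lfloor t/\epsilon\rfloor}$ on the left. The other steps are unchanged.

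### B. The drift margin of the primal-dual dynamics

We return to (3) with arbitrary matrices $T_i$. Measuring time by the clock of $x$ gives

$$\dot x=-p,\qquad\dot y_i=\Gamma_i(t)\,q_i,\quad i=1,\dots,r, \tag{12}$$

where $\Gamma_i(t)$ is the ratio of two rates. More generally, we allow measurable symmetric matrices with

$$0\prec\underline\gamma_iI\preceq\Gamma_i(t)\preceq\overline\gamma_iI.$$

This also covers time-varying preconditioners and a separate clock for each dual coordinate. Theorem 1 implies that the squared distance used in [1] cannot serve as a Lyapunov function for (12) on all convex problems. We use the gradient and the value of PAL instead.

**Theorem 2:** Let Assumption 1 hold with $m>0$, and let

$$\Delta_i:=\sqrt{\overline\gamma_i}-\sqrt{\underline\gamma_i}\;<\;2\sqrt{m/\mu_i},\qquad i=1,\dots,r. \tag{13}$$

Then, along every trajectory of (12), $x(t)$ converges to the solution $x^\star$ of (1). If Assumption 2 also holds, then $\mathcal S$ is globally asymptotically stable and $\|x(t)-x^\star\|^2=O(1/t)$.

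*Proof:* Fix $(x^\star,y^\star)\in\mathcal S$, and set $\mathcal L^\star:=\mathcal L(x^\star,y^\star)$ and $\alpha_i:=(\underline\gamma_i\overline\gamma_i)^{1/2}$. By (13), we can choose $\theta$ with $\max_i\mu_i\Delta_i^2/4<\theta<m$. Consider

$$V(x,y)=\tfrac12\|p\|^2+\tfrac12\sum_i\alpha_i\|q_i\|^2+\theta\big(\mathcal L^\star-\mathcal L(x,y)\big).$$

We first bound $V$. The dual function $h(y):=\min_x\mathcal L(x,y)$ is finite and concave. Its maximum is $\mathcal L^\star$, and $\mathcal S=\{x^\star\}\times\operatorname{argmax}h$. Strong convexity gives $\mathcal L(x,y)\le h(y)+\|p\|^2/(2m)$, so

$$V\ge\tfrac12(1-\theta/m)\|p\|^2+\theta\big(\mathcal L^\star-h(y)\big)\ge0. \tag{14}$$

If $\bar x$ minimizes $\mathcal L(\cdot,y)$, then $\|x-\bar x\|\le\|p\|/m$ and

$$\tfrac m2\|\bar x-x^\star\|^2\le\mathcal L(x^\star,y)-h(y)\le\mathcal L^\star-h(y).$$

Together with (14), these inequalities give a constant $c_1$ such that

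$$\|x-x^\star\|^2\le c_1V. \tag{15}$$

Concavity in $y$ gives $\mathcal L^\star\le\mathcal L(x,y^\star)\le\mathcal L(x,y)+\langle q,y^\star-y\rangle$. Hence,

$$V\le\tfrac12\|p\|^2+\tfrac12\sum_i\alpha_i\|q_i\|^2+\theta\|q\|\,\|y-y^\star\|. \tag{16}$$

We next differentiate $V$. Along a trajectory, $\nabla f(x)$, $z_i$, and $u_i$ are locally Lipschitz in $t$. Monotonicity, applied to difference quotients, shows that for almost every $t$,

$$\langle\dot z_i,\dot u_i\rangle\ge0,\qquad\big\langle\tfrac{\rm d}{{\rm d}t}\nabla f(x),\dot x\big\rangle\ge m\|\dot x\|^2.$$

By (2) and (12), we have $T_i\dot x=\dot z_i+\dot q_i$ and $\dot u_i=\Gamma_iq_i+\dot q_i/\mu_i$. Since $p=-\dot x$,

$$\tfrac{\rm d}{{\rm d}t}\tfrac12\|p\|^2\le-m\|p\|^2-\sum_i\langle T_i\dot x,\dot u_i\rangle\le-m\|p\|^2-\sum_i\big\langle\dot q_i,\;\Gamma_iq_i+\tfrac1{\mu_i}\dot q_i\big\rangle.$$

Moreover, $\dot{\mathcal L}=-\|p\|^2+\sum_i\langle q_i,\Gamma_iq_i\rangle$. Adding the terms and completing the square in $\dot q_i$ yields

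$$\begin{aligned}\dot V&\le-(m-\theta)\|p\|^2-\sum_i\Big(\tfrac1{\mu_i}\|\dot q_i\|^2+\langle\dot q_i,(\Gamma_i-\alpha_iI)q_i\rangle+\theta\langle q_i,\Gamma_iq_i\rangle\Big)\\&\le-(m-\theta)\|p\|^2-\sum_i\Big(\theta\langle q_i,\Gamma_iq_i\rangle-\tfrac{\mu_i}4\|(\Gamma_i-\alpha_iI)q_i\|^2\Big).\end{aligned}$$

The choice of $\alpha_i$ ensures that

$$\Delta_i^2\Gamma_i-(\Gamma_i-\alpha_iI)^2=(\overline\gamma_iI-\Gamma_i)(\Gamma_i-\underline\gamma_iI)\succeq0.$$

Therefore, for some $c_2>0$,

$$\dot V\le-(m-\theta)\|p\|^2-\sum_i\big(\theta-\tfrac{\mu_i}4\Delta_i^2\big)\underline\gamma_i\|q_i\|^2\le-c_2\,\varphi,\qquad\varphi:=\|p\|^2+\|q\|^2. \tag{17}$$

By (14) and (17), $\varphi$ is integrable on $[0,\infty)$. Since the multipliers are not known to be bounded, we adapt an argument of Boyle and Dykstra [20]. The Cauchy-Schwarz inequality gives $\|y(t)-y^\star\|=O(\sqrt t)$, and integrability gives times $t_j\to\infty$ with $t_j\varphi(t_j)\to0$. By (16), $V(t_j)\to0$. As $V$ is nonincreasing, $V(t)\to0$, and (15) proves that $x(t)\to x^\star$.

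Under Assumption 2, the concave function $h$ has a compact set of maximizers, so all its superlevel sets are bounded. By (14) and (15), the continuous function $V$ has compact sublevel sets and vanishes exactly on $\mathcal S$. Its monotone convergence to zero proves global asymptotic stability. On a sublevel set, (16) gives $V\le c_3\sqrt\varphi$ for some $c_3$. Thus $\dot V\le-(c_2/c_3^2)V^2$, and the rate follows from (15). ■

Condition (13) does not involve $r$, $T_i$, $L_f$, or the speed at which the gains vary.

To compare Theorems 1 and 2, fix $L>0$. Consider all problems with $T_i=I$ and $L_f\le L$ that satisfy Assumptions 1 and 2 with modulus $m$. The *drift margin* $\delta^\star(m)$ is the supremum of those $\delta$ for which the equilibrium set of (5) is globally asymptotically stable for all these problems and all admissible rates. It is zero if there is no such $\delta$.

**Corollary 1:** Under the hypotheses of Theorem 1, $\delta^\star(0)=0$ and $\delta^\star(m)\le\sqrt m/c$ for all sufficiently small $m>0$. For dynamics (3) with one clock per state vector,

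$$\delta^\star(m)\ge2\sqrt{m/\max_i\mu_i}.$$

*Proof:* For the upper bound, apply Theorem 1 with $\delta=\sqrt m/c$. The class with modulus zero contains the classes with positive moduli, so $\delta^\star(0)=0$. For (3), the ratios of rates lie in $[1/(1+\delta),1+\delta]$. Hence $\Delta_i=\delta/\sqrt{1+\delta}\le\delta$, and Theorem 2 gives the lower bound. ■

*Remark 4:* The upper bound concerns coefficients that stay fixed as $m\to0$. If $m>0$ is known, Theorem 2 shows that any prescribed drift $\delta$ is tolerated by (3) with $\mu_i<4m/\delta^2$.

### C. Tightness of the stability condition

We now show that (13) cannot be relaxed for matrix gains, even to a non-strict inequality. It suffices to consider one block, since further blocks with $g_j=0$ and $T_j=0$ do not affect $x$.

**Theorem 3:** Let $m\ge0$, $\mu>0$, $0<\underline\gamma<\overline\gamma$, and $\Delta:=\sqrt{\overline\gamma}-\sqrt{\underline\gamma}$. Consider (12) with $r=1$ and

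$$f(x)=\tfrac m2\|x\|^2,\qquad g=\|\cdot\|_1,\qquad T=\sigma I,\quad\sigma>0,$$

for which the origin is the only saddle point.

(a) If $\Delta\ge2\sqrt{m/\mu}$ and $n=2$, there are $\sigma$ and a smooth periodic symmetric gain with eigenvalues $\underline\gamma$ and $\overline\gamma$ for which some trajectory $x(t)$ moves on a circle around the solution.

(b) If $\Delta\ge4\sqrt{m/\mu}$ and $n=1$, there are $\sigma$ and a periodic scalar gain with values in $\{\underline\gamma,\overline\gamma\}$ for which the origin is unstable.

*Proof:* Near the origin the proximal operator vanishes, and (12) becomes

$$\dot x=-(m+\sigma^2/\mu)x-\sigma y,\qquad\dot y=\sigma\Gamma x.$$

In the time variable $s=\sigma t$, this is equivalent to $y=-x'-\zeta x$ and

$$x''+\zeta x'+\Gamma x=0,\qquad\zeta:=m/\sigma+\sigma/\mu. \tag{18}$$

By choosing $\sigma$, we can give $\zeta$ any positive value that is at least $2\sqrt{m/\mu}$.

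(a) Take $\zeta=\Delta$ and $\alpha:=(\underline\gamma\,\overline\gamma)^{1/2}$. Let $U(s)$ be the rotation by the angle $\sqrt\alpha\,s$, and set

$$\Gamma=U(s)\begin{bmatrix}\alpha&-\Delta\sqrt\alpha\\-\Delta\sqrt\alpha&\alpha+\Delta^2\end{bmatrix}U(s)^T.$$

This matrix has trace $\underline\gamma+\overline\gamma$ and determinant $\underline\gamma\,\overline\gamma$, so it has the required eigenvalues. For $x=\rho\,U(s)(1,0)^T$, we have

$$x''+\zeta x'=\rho\,U(s)(-\alpha,\Delta\sqrt\alpha)^T=-\Gamma x.$$

If $\rho>0$ is small, this solution of (18) stays in the region where (12) is linear.

(b) Take $\zeta=\Delta/2$. While the gain has a constant value $\gamma$, the amplitude $\varrho:=((x')^2+\gamma x^2)^{1/2}$ satisfies

$$\varrho'=-\zeta(x')^2/\varrho>-\zeta|x'|\qquad\text{whenever }xx'\ne0. \tag{19}$$

Start (18) at $x=0$, $x'=1$, and use the gain $\underline\gamma$ until $x'$ first vanishes, at $x=X>0$. This happens in finite time because solutions with constant gain tend to zero. Integration of (19) gives $\sqrt{\underline\gamma}\,X>1-\zeta X$.

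Then use the gain $\overline\gamma$. Since $\zeta^2<4\overline\gamma$, the solution decreases monotonically to $x=0$ in finite time and arrives with some velocity $-v$. By (19),

$$v>(\sqrt{\overline\gamma}-\zeta)X=(\sqrt{\underline\gamma}+\zeta)X>1.$$

Periodic repetition of this gain produces a transition matrix with the eigenvalue $-v<-1$, so the origin is unstable. ■

*Remark 5:* For the linear oscillator (18), the condition $\Delta<\zeta$ is the classical circle criterion [21]. Theorems 2 and 3(a) show that this criterion, applied to the least damped of these oscillators, is the exact condition for symmetric matrix gains over all problems (1) that satisfy Assumptions 1 and 2 with modulus $m>0$.

## IV. Concluding remarks

We have examined how far the stability results of [1] extend when integrators do not share a clock. Among fixed-coefficient proximal dynamics that satisfy Assumption 3, tolerance to drift on all convex problems requires $r-1$ state vectors on one clock, and this number suffices. With fewer, the drift margin is $O(\sqrt m)$, and the primal-dual dynamics based on PAL attain this order on problems with compact sets of saddle points.

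Three questions remain open. For scalar gains, we have only shown that the best constant in (13) lies between 2 and 4. When multipliers are not unique, Theorem 2 does not assert that $y(t)$ converges to a single point. Finally, Theorem 1 does not cover algorithms whose coefficients adapt to the observed trajectory.
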